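# A Precision Dichotomy for Nearest-Point Symbolic Models of Polynomial Systems without Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic model of a control system is commonly obtained by rounding each successor state to a grid of step $\delta$. Alternating simulation functions certify a precision of order $\delta$ for this model by treating rounding as a worst-case disturbance. The actual rounding errors, however, are fixed by the dynamics and might be far more benign. We ask whether the model can be this precise for some reason other than contraction. We consider discrete-time polynomial systems $x^+=f(x)+Bu$ with $f(0)=0$, state and input grids of step $\delta$ through the origin, and simulation relations that pair each state with its nearest grid point. For systems without a polynomial conservation law, the answer is negative. Either the linearized dynamics can be uniformly contracted by feedback on a compact workspace, and the precision there is $O(\delta)$, or on every neighborhood of that workspace the best precision divided by $\delta$ tends to infinity, whatever interface is used. For algebraic coefficients, the second alternative forces an error of at least $c\,\delta\log\log(1/\delta)$. A three-dimensional system with integer coefficients attains this rate. No nonresonance assumption is made.

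## 1. Introduction

Symbolic models reduce controller synthesis for continuous-space systems to finite problems. A controller found for the model is transferred to the system through an interface, and the specification is then met up to an error $\epsilon$, called the precision. Since a grid of step $\delta$ in dimension $n$ has on the order of $\delta^{-n}$ points, the dependence of $\epsilon$ on $\delta$ determines the cost of the method.

For deterministic grid models, guarantees are usually derived from incremental stability or stabilizability [PGT08, Tab08]. Samari, Zaker, and Lavaei [SZL24] obtain one for unknown polynomial systems from two recorded trajectories. Their quadratic alternating simulation function (ASF) gives $\epsilon=O(\delta)$, and the only property of the quantizer that it uses is the size of its error. This leaves open whether contraction is needed by the symbolic model itself or only by the proof.

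**Converse Results and Rounding Errors.** Unstable systems need not have countable approximately bisimilar models [PT09], while some systems that are not incrementally asymptotically stable have accurate models on adapted meshes [CSG+25]. Rate-distortion theory bounds the finite-horizon average accuracy of abstractions of autonomous systems in terms of their size [DG25]. These results do not decide when a given grid model has precision $O(\delta)$.

The closest converse is due to Pilyugin and Tikhomirov [PT10]: a diffeomorphism of a closed manifold that shadows *every* $\delta$-pseudo-orbit within $O(\delta)$ is structurally stable. Its proof prescribes the one-step errors freely, which a deterministic model does not allow. Actual rounding errors are known to be asymptotically independent and uniform over fixed horizons, under nonresonance or genericity conditions [Vla96, DV98, Gui16]. That description fails for many control systems. For instance, a state equation $x_1^+=x_1+x_2$ produces no rounding error at all.

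**Original Contributions.** We prove a converse that uses only the runs of the nearest-point model on grids through the origin. For polynomial systems without a conservation law, precision $O(\delta)$ on a neighborhood of a workspace, even along one sequence $\delta\to0$, implies that the linearized dynamics can be contracted on that workspace. The interface may be discontinuous, depend on $\delta$, and exploit its knowledge of the transition table. For algebraic coefficients, precision $o(\delta\log\log(1/\delta))$ already implies contraction (Theorem 3.6). This threshold is sharp (Proposition 4.1). The results concern the model itself, so they limit every certification method, whether model-based or data-driven.

The main step is to construct perturbations that satisfy all integer relations among the samples of a tree of trajectories and still accumulate when contraction fails. We then show that rounding really produces these perturbations, over horizons of order $\log\log(1/\delta)$ in the algebraic case.

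## 2. Problem Formulation

### 2.1. Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\|\cdot\|_1$ for the dual norm, and $Df$ for the Jacobian of $f$. The notation $K\Subset K'$ means that $K$ lies in the interior of $K'$. In a rooted tree, $|\nu|$ is the depth of a node, $\nu^-$ is its parent, and $\mu\succeq\nu$ means that $\mu$ is $\nu$ or a descendant of $\nu$. The letter $C$ denotes constants that depend only on the system and the workspaces, and may change from line to line.

### 2.2. Discrete-Time Control Systems

As in [SZL24], we study
$$\Sigma:\quad x^+=f(x)+Bu,\qquad f(x)=A\mathcal M(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
where $\mathcal M$ is a vector of monomials with $\mathcal M(0)=0$. The case $B=0$ is allowed. We call $\Sigma$ *algebraic* if the entries of $A$ and $B$ are algebraic numbers, for example rationals. A *workspace* is a product $K=X\times U$ of nonempty compact sets $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$.

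**Definition 2.1 (Conservation Law).** A polynomial $\Phi$ on $\mathbb R^n$ is a conservation law of $\Sigma$ if, for some $k\ge0$, every trajectory satisfies $\Phi(x(k+1))=\Phi(x(k))$, and $\Phi(x(k))$ is not the same for all trajectories. Initial states and inputs are unrestricted here.

**Remark 2.2 (Excluding Conservation Laws).** There is no conservation law if $(Df(0),B)$ is stabilizable. Indeed, all states near the origin can then be steered asymptotically to it, so the polynomial $\Phi(x(k))$ equals $\Phi(0)$ for all small initial states and inputs.

There is also none if the set reachable from some state in some fixed number of steps has an interior point. In that case the transition map and its iterates have Zariski dense images, so $\Phi(f(x)+Bu)=\Phi(x)$ identically. Hence $\Phi$ is constant on that reachable set, and therefore everywhere.

### 2.3. Symbolic Models and Their Precision

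Let $\Pi$ round each coordinate to a nearest multiple of $\delta$, with any rule for ties. The symbolic model on $K$ is
$$\hat X=X\cap\delta\mathbb Z^n,\qquad \hat U=U\cap\delta\mathbb Z^m,\qquad \hat f(\hat x,\hat u)=\Pi(f(\hat x)+B\hat u).$$
An input $\hat u\in\hat U$ is *enabled* at $\hat x\in\hat X$ if $\hat f(\hat x,\hat u)\in\hat X$.

**Definition 2.3 (Optimal Precision).** The number $\epsilon_K(\delta)\in[0,\infty]$ is the infimum of those $\epsilon>0$ for which some relation $\mathscr R\subseteq\mathbb R^n\times\hat X$ has the following properties:

- **(R1)** $(x,\Pi(x))\in\mathscr R$ whenever $\Pi(x)\in\hat X$.
- **(R2)** $\|x-\hat x\|\le\epsilon$ for all $(x,\hat x)\in\mathscr R$.
- **(R3)** If $(x,\hat x)\in\mathscr R$ and $\hat u$ is enabled at $\hat x$, then $(f(x)+Bu,\hat f(\hat x,\hat u))\in\mathscr R$ for some $u\in\mathbb R^m$.

Conditions (R2) and (R3) describe an approximate alternating simulation relation. Condition (R1) allows the model to be initialized by rounding the measured state. The ASF sublevel sets used in [SZL24] have these properties. Constraints on the concrete state or input would only increase $\epsilon_K$, so our lower bounds also hold under such constraints.

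### 2.4. Contractibility

The following is a discrete-time, nonsmooth form of the contraction metrics of [FS14, MS17].

**Definition 2.4 (Contractibility).** For $\kappa\ge0$, write $x\to_\kappa x'$ if $x,x'\in X$ and $\|x'-f(x)-Bu\|\le\kappa$ for some $u\in U$. The system is *contractible on $K$* if there are $\theta\in(0,1)$, $C_0\ge1$, and norms $V_x$ on $\mathbb R^n$, indexed by $x\in X$, such that $\|\xi\|\le V_x(\xi)\le C_0\|\xi\|$ and
$$\min_{v\in\mathbb R^m}V_{x'}\big(Df(x)\xi+Bv\big)\le\theta V_x(\xi)\tag{2.1}$$
for all $\xi$ and all $x\to_0x'$.

**Remark 2.5 (The Two-Trajectory Conditions).** The conditions of [SZL24] produce a polynomial feedback that makes the closed loop linear and contractive in a quadratic norm. They therefore imply contractibility with a constant norm, and they require the nonlinear part of $f$ to take values in the range of $B$.

Contractibility is more general. The system $x_1^+=x_1^2+x_2$, $x_2^+=u$ violates the range requirement. Yet it satisfies (2.1) with $\theta=1/2$ and $V_x(\xi)=\|\xi\|+c\,|2x_1\xi_1+\xi_2|$, where $c=2+4\max_X|x_1|$, by taking $v=-2x_1'(2x_1\xi_1+\xi_2)$.

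> **Problem 2.6.** Determine whether $\epsilon_K(\delta)=O(\delta)$ requires contractibility, and how small the precision can be when contractibility fails.

## 3. Converse Framework

An interface must act before it sees future symbolic inputs, so we test it on trees of trajectories. A *trajectory on a tree* assigns a state $x_\nu$ to every node and an input $u_\nu$ to every non-root node, with $x_\nu=f(x_{\nu^-})+Bu_\nu$. It *lies in $K$* if all its states are in $X$ and all its inputs are in $U$. A *variation* along it is a family $\omega_\nu=(\xi_\nu,v_\nu)$ satisfying
$$\xi_\nu=Df(x_{\nu^-})\xi_{\nu^-}+Bv_\nu ,$$
where the root carries only a vector $\xi$.

### 3.1. Obstructions to Contraction

We first show that failure of contractibility is visible on trees of bounded branching. The proof combines convex duality with a controlled version of the norm construction of Rota and Strang [RS60].

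**Lemma 3.1 (Norms or Trees).**

(a) *If $\Sigma$ is contractible on $K$, then the norms and constants in Definition 2.4 can be chosen so that (2.1) holds for all $x\to_\kappa x'$, for some $\kappa>0$.*

(b) *Otherwise, for every $H\ge1$, there are a trajectory in $K$ on the full $(n+1)$-ary tree of depth $H$ and a unit vector $\xi^0$ such that every variation with root value $\xi^0$ has $\|\xi_\nu\|\ge1/2$ at some leaf.*

*Proof.* The conclusion of (a) implies contractibility. The conclusion of (b) excludes it, since (2.1) provides variations of size at most $C_0\theta^H$ at the leaves. It therefore suffices to prove that one of the two conclusions holds.

For $x\in X$, set $\mathcal D_0^\kappa(x)=\{\lambda:\|\lambda\|_1\le1\}$ and
$$\mathcal D^\kappa_{t+1}(x)=\operatorname{conv}\big\{Df(x)^\top\lambda:\ x\to_\kappa x',\ \lambda\in\mathcal D_t^\kappa(x'),\ \|B^\top\lambda\|_1\le\kappa\big\}.$$
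These sets are convex and symmetric, and may be empty. By induction and Carathéodory's theorem, the set of triples $(\kappa,x,\lambda)$ with $\kappa\in[0,1]$ and $\lambda\in\mathcal D^\kappa_t(x)$ is compact.

Suppose that for every $H$ some $\mathcal D_H^0(x)$ contains a vector $\lambda$ with $\|\lambda\|_1\ge1/2$. Unfold the recursion, using $n+1$ terms in each convex combination. This gives a trajectory in $K$ and vectors $\lambda_\nu$, equal to $\lambda$ at the root, such that
$$\lambda_\nu=Df(x_\nu)^\top\sum_{\mu^-=\nu}\pi_\mu\lambda_\mu,\qquad B^\top\lambda_\mu=0 .$$
Here the $\pi_\mu$ are convex weights, and $\|\lambda_\nu\|_1\le1$ at the leaves. Every variation satisfies $\lambda_\nu^\top\xi_\nu=\sum_{\mu^-=\nu}\pi_\mu\lambda_\mu^\top\xi_\mu$. Choosing a unit vector $\xi^0$ with $\lambda^\top\xi^0=\|\lambda\|_1$ gives the conclusion of (b).

In the remaining case, compactness gives $H\ge1$ and $\kappa>0$ such that all elements of all the sets $\mathcal D_H^\kappa(x)$ have $\|\lambda\|_1<1/2$. Let $h_t(x,\cdot)\ge0$ be the support function of $\mathcal D_t^\kappa(x)$, taken to be zero if this set is empty. For $x\to_\kappa x'$,
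$$\min_v\big[h_t(x',Df(x)\xi+Bv)+\kappa\|v\|\big]\le h_{t+1}(x,\xi).$$
This is trivial if $\mathcal D_t^\kappa(x')$ is empty. Otherwise it follows from the minimax theorem, because $\inf_v(\lambda^\top Bv+\kappa\|v\|)$ is $0$ when $\|B^\top\lambda\|_1\le\kappa$ and $-\infty$ when not.

A *rule* assigns a vector $v_k$ to every path $x_0\to_\kappa\cdots\to_\kappa x_k$ with $k\ge1$. Together with $\xi_0$, it generates $\xi_k=Df(x_{k-1})\xi_{k-1}+Bv_k$. Choosing the minimizers above gives a rule with
$$\|\xi_H\|+\kappa\sum_{k\le H}\|v_k\|\le\tfrac12\|\xi_0\|,$$
and the same bound on the inputs along shorter paths. Restarting every $H$ steps gives $\|\xi_k\|\le C_0\theta^k\|\xi_0\|$, with $\theta=2^{-1/H}$ and some $C_0$. Define
$$V_x(\xi)=\inf_{\text{rules}}\ \sup_{k\ge0,\ \text{paths from }x}\theta^{-k}\|\xi_k\|,\qquad \xi_0=\xi .$$
Since $\xi_k$ is jointly linear in $\xi$ and the rule, $V_x$ is a norm between $\|\cdot\|$ and $C_0\|\cdot\|$. Restricting a nearly optimal rule to the paths that begin with $x\to_\kappa x'$ gives (2.1). ∎

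### 3.2. Perturbations Compatible with the Grid

An integer relation among the samples of all trajectories constrains the rounding errors. We now switch on a variation at a prescribed time without violating any such relation. The idea is related to Willems' patching of trajectories of linear behaviors [Wil91], and the choice of basis below is Forney's minimal-basis argument [For75].

Let $\mathcal P$ be the real polynomial ring in the entries of formal vectors $\mathsf x_0,\mathsf u_1,\mathsf u_2,\dots$. Let $\mathcal P_t$ be the subring generated by $\mathsf x_0,\mathsf u_1,\dots,\mathsf u_t$. For $t\ge1$, put
$$\mathsf x_t=f(\mathsf x_{t-1})+B\mathsf u_t,\qquad \mathsf w_t=(\mathsf x_t,\mathsf u_t).$$
The *shift* $\sigma$ is the $\mathbb R$-algebra endomorphism with $\sigma\mathsf x_0=\mathsf x_1$ and $\sigma\mathsf u_t=\mathsf u_{t+1}$. Thus $\sigma\mathsf w_t=\mathsf w_{t+1}$ and $\sigma\mathcal P_t\subseteq\mathcal P_{t+1}$.

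Expanding in monomials of the inputs shows that the ideal $\ker\sigma^k$ is generated by its intersection with $\mathcal P_0$. Since $\mathcal P_0$ is Noetherian, these kernels stabilize. We can therefore fix $s\ge1$ such that $\sigma$ is injective on the subring $\mathcal Q=\sigma^{s-1}\mathcal P$. Let $N\subset\mathcal Q$ be the rational span of the entries of $\mathsf w_t$, $t\ge s$. It is a finitely generated $\mathbb Q[\sigma]$-module.

**Lemma 3.2 (Causal Cutoffs).** *Suppose that $\Sigma$ has no conservation law. There are $\mathbb Q$-linear maps $\Lambda_k:N\to\mathcal P$, $k\ge0$, and polynomial vectors $\rho_l$, $l\in\mathbb Z$, such that for all $t\ge s$,*
$$\Lambda_k(N\cap\mathcal P_t)\subseteq\mathcal P_t,\tag{3.1}$$
$$\Lambda_k\mathsf w_t=\mathbf 1_{\{t\ge k+s\}}\mathsf w_t+\sigma^k\rho_{t-k-s}.\tag{3.2}$$
*The $\rho_l$ lie in one finite-dimensional space, and their coefficients are $O(\beta^{|l|})$ for some $\beta\in(0,1)$.*

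*Proof.* *Step 1: a degree function.* Let $\operatorname{ord}y$ be the least $t\ge0$ with $y\in\mathcal P_t$. Then $\operatorname{ord}\sigma y\le\operatorname{ord}y+1$. Equality holds if $y\in\mathcal Q$ and $t=\operatorname{ord}y\ge s$. Indeed, some derivative of $y$ with respect to an entry of $\mathsf u_t$ is a nonzero element of $\mathcal Q$. Its shift is then nonzero, and is a derivative of $\sigma y$ with respect to an entry of $\mathsf u_{t+1}$.

For $y\in\mathcal Q$, define the nonincreasing limit
$$d(y)=\lim_{k\to\infty}(\operatorname{ord}\sigma^ky-k)\in\mathbb Z\cup\{-\infty\}.$$
It is unchanged by nonzero scalar factors, and satisfies $d(\sigma y)=d(y)+1$ and $d(y+y')\le\max\{d(y),d(y')\}$. By the preceding paragraph,
$$y\in\mathcal P_t\iff d(y)\le t\qquad(y\in\mathcal Q,\ t\ge s).\tag{3.3}$$

The finite values of $d$ are bounded below. To see this, let $r=n+ms$ be the number of variables of $\mathcal P_s$, and suppose $d(y)\le s-r$. Then $y,\sigma y,\dots,\sigma^ry$ lie in $\mathcal P_s$ and are algebraically dependent. So some $\sigma^jy$ with $j\le r$ is algebraic over $\mathbb R(y,\dots,\sigma^{j-1}y)$. Applying the injective map $\sigma$ repeatedly shows that every $\sigma^ky$ is algebraic over that field. A polynomial that is algebraic over the fraction field of $\mathcal P_s$ belongs to $\mathcal P_s$. Hence $d(y)=-\infty$.

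*Step 2: an adapted basis.* The set $N_\infty=\{y\in N:d(y)=-\infty\}$ is a submodule. For a nonzero polynomial $p$, we have $d(p(\sigma)y)=\deg p+d(y)$. Thus $N/N_\infty$ is torsion-free, hence free, and $N_\infty$ has a free complement in $N$. By Step 1, this complement has a basis $(b_i)$ that minimizes $\sum_id(b_i)$. We claim that
$$d\Big(\sum_ip_i(\sigma)b_i\Big)=\max_i\,\big(\deg p_i+d(b_i)\big).$$

Suppose not. Let $I$ be the set of indices attaining the maximum, let $c_i$ be the leading coefficient of $p_i$, and choose $j\in I$ with $\deg p_j$ least. The element $\sum_{i\in I}c_i\sigma^{\deg p_i-\deg p_j}b_i$ then has smaller $d$ than $b_j$, and it can replace $b_j$ in the basis. This contradicts minimality.

Enlarge $(b_i)$ by a basis of a free complement, in $N_\infty$, of the torsion submodule $N_{\rm tor}$. Every $y\in N$ now has a unique finite expansion, from which $d(y)$ can be read off:
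$$y=\gamma+\sum_{i,\ j\ge0}c_{ij}\sigma^jb_i,\quad \gamma\in N_{\rm tor},\ c_{ij}\in\mathbb Q,\qquad d(y)=\max_{c_{ij}\ne0}d(\sigma^jb_i).\tag{3.4}$$
An empty maximum is $-\infty$.

*Step 3: the torsion part.* The real span $E\subset\mathcal Q$ of $N_{\rm tor}$ is finite-dimensional. On $E$, the shift is invertible and $d=-\infty$.

Suppose that $\sigma|_E$ has a complex eigenvector $y$ whose eigenvalue has modulus one. Then $Y=y\bar y$ satisfies $\sigma Y=Y$. It is nonconstant, since it is nonzero and vanishes at the origin. Choose $t$ with $Y\in\mathcal P_t$. Then
$$Y=\sigma^tY=Y(\mathsf x_t,\mathsf u_{t+1},\dots,\mathsf u_{2t}).$$
Setting the last $t$ inputs to zero gives $Y=\Phi(\mathsf x_t)$ for a polynomial $\Phi$. The identity $\sigma Y=Y$ then says that $\Phi$ is a conservation law, contrary to assumption.

Hence $E=E^-\oplus E^+$, where the two invariant subspaces correspond to the eigenvalues inside and outside the unit circle. Write $\gamma=\gamma^-+\gamma^+$ accordingly.

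*Step 4: the cutoffs.* For $y$ as in (3.4), set
$$\Lambda_ky=\gamma^++\sum_{i,\ j\ge k}c_{ij}\sigma^jb_i .$$
Then $d(\Lambda_ky)\le d(y)$, and (3.3) gives (3.1). Now expand the vector $\mathsf w_s$ entrywise as in (3.4), and put
$$\rho_l=-\sigma^l\gamma^-\quad(l\ge0),\qquad \rho_l=(\sigma|_E)^l\gamma^++\sum_{i,\ j\ge-l}c_{ij}\sigma^{l+j}b_i\quad(l<0).$$
Applying $\Lambda_k$ to $\mathsf w_t=\sigma^{k+l}\mathsf w_s$, where $l=t-k-s$, gives (3.2). The last sum is empty for all but finitely many negative $l$, and the terms in $E$ decay exponentially. ∎

For $T>s$, let $\tau_T$ be the tree of depth $T$ in which nodes of depth less than $s$ have one child and all other internal nodes have $n+1$ children. Let $o$ be its only node of depth $s$.

An *array* is a family $(\xi_\nu,v_\nu)_{|\nu|\ge s}$ of vectors in $\mathbb R^{n+m}$, regarded as a point of $\mathbb R^q$. A trajectory on $\tau_T$ is determined by the vector $z\in\mathbb R^p$ consisting of its root state and its inputs. Let $\Gamma(z)$ be its array $(x_\nu,u_\nu)_{|\nu|\ge s}$. The map $\Gamma$ is polynomial and $\Gamma(0)=0$. Its degree $\Delta$ and the dimensions $p,q$ are at most $C^T$.

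Call $a\in\mathbb Z^q$ a *resonance* if $a^\top\Gamma\equiv0$, and define
$$W=\{\omega\in\mathbb R^q:\ a^\top\omega=0\text{ for every resonance }a\}.$$

**Lemma 3.3 (Switching On a Variation).** *Suppose that $\Sigma$ has no conservation law, and let $s\le k<T$. Let $\omega$ be a variation along a trajectory in $K$ on $\tau_T$, with $\|\xi_\nu\|\le M$ for $|\nu|=k$ and $v_\nu=0$ for $|\nu|>k$. Then some $\tilde\omega\in W$ satisfies*
$$\big\|\tilde\omega_\nu-\mathbf 1_{\{|\nu|>k\}}\omega_\nu\big\|\le CM\beta^{\,\left||\nu|-k\right|}\qquad(|\nu|\ge s).$$

*Proof.* For $y\in\mathcal P_{|\nu|}$, let $y^\nu$ be the polynomial in $z$ obtained by substituting the root state and the inputs on the path to $\nu$. We first show that
$$\Gamma_k(z)=\big((\Lambda_k\mathsf w_{|\nu|})^\nu(z)\big)_{|\nu|\ge s}$$
belongs to $W$ for all $z$.

Let $a$ be a resonance. Put $y_\nu=a_\nu^\top\mathsf w_{|\nu|}$ and $Y_\nu=\sum_{\mu\succeq\nu}y_\mu$, which are elements of $N$. Fix $\nu$, and make the following substitution in the identity $\sum_\mu y_\mu^\mu=0$. Take $\mathsf x_0$ as the root state, set $u_\mu=\mathsf u_{|\mu|}$ if $|\mu|<|\nu|$ or $\mu\succeq\nu$, and set all other inputs to zero. The nodes $\mu\succeq\nu$ contribute $Y_\nu$, and all other nodes contribute elements of $\mathcal P_{|\nu|-1}$. Therefore
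$$Y_o=0,\qquad Y_\nu\in\mathcal P_{|\nu|-1}\quad(|\nu|>s).$$
By (3.1), the $\Lambda_kY_\nu$ have the same two properties. In particular, $(\Lambda_kY_\mu)^{\mu}=(\Lambda_kY_\mu)^{\mu^-}$ for $|\mu|>s$. Since $y_\nu=Y_\nu-\sum_{\mu^-=\nu}Y_\mu$, the sum $a^\top\Gamma_k=\sum_\nu(\Lambda_ky_\nu)^\nu$ telescopes to $(\Lambda_kY_o)^o=0$.

The variation $\omega$ is a directional derivative of the trajectory with respect to $z$. Let $\tilde\omega\in W$ be the derivative of $\Gamma_k$ at the same point in the same direction. Given $\nu$, choose a root-to-leaf path through it, and prolong this path with zero inputs. Along the path, $\sigma^k\rho_l$ is $\rho_l$ evaluated at the state of depth $k$ and at the later inputs. These arguments are bounded, the derivative of that state has norm at most $M$, and the later inputs are not varied. Hence (3.2) gives
$$\big\|\tilde\omega_\nu-\mathbf 1_{\{|\nu|\ge k+s\}}\omega_\nu\big\|\le CM\beta^{\,\left||\nu|-k-s\right|}.$$
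Since $s$ is fixed and $\|\omega_\nu\|\le CM$ for $k<|\nu|<k+s$, the claim follows. ∎

### 3.3. Realization by Rounding Errors

Every element of $W$ approximates the scaled offset between some true trajectory and the grid. We prove this with a positive trigonometric kernel, as in the Bohr–Jessen proof of Kronecker's theorem [BJ32].

**Lemma 3.4 (Grid Approximation).** *Fix $\eta\in(0,1/2)$. For $T>s$ and $r\in(0,1]$, there is $\delta(T,r)>0$ with the following property. For all $\delta<\delta(T,r)$, $z^*\in\mathbb R^p$, and $\omega\in W$, there are $z\in\mathbb R^p$ and $\hat w\in\delta\mathbb Z^q$ with*
$$\|z-z^*\|\le r,\qquad \|\hat w-\Gamma(z)-\delta\omega\|\le\eta\delta .$$
*If $\Sigma$ is algebraic, one can take $\delta(T,r)=(r/2)^{C^T}$, where $C$ also depends on $\eta$.*

*Proof.* Consider
$$F(\vartheta)=\prod_{i=1}^q\cos^{2\ell}(\pi\vartheta_i)=\sum_{a\in\mathbb Z^q,\ \|a\|\le\ell}F_a\,e^{2\pi\mathrm i\,a^\top\vartheta}.$$
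Its coefficients are nonnegative and sum to one, and $F_0\ge\alpha:=(2\ell+1)^{-q}$. Choose an integer $\ell\le Cq^2$ with $\cos^{2\ell}(\pi\eta)\le\alpha/2$. Then $F\le\alpha/2$ at distance at least $\eta$ from $\mathbb Z^q$. It thus suffices to show that the mean of $F(\Gamma(z)/\delta+\omega)$ over the cube $\|z-z^*\|\le r$ exceeds $\alpha/2$.

Because $\omega\in W$, each resonance $a$ contributes exactly $F_a$ to this mean. The resonances, which include $a=0$, therefore contribute at least $\alpha$.

For any other $a$, the polynomial $P=a^\top\Gamma$ is nonzero and vanishes at the origin. Its degree $g$ thus satisfies $1\le g\le\Delta$. Its leading homogeneous part $P_g$ is nonzero at some $\zeta\in\{0,\dots,\Delta\}^p$. Fix such a $\zeta$ for each of the finitely many $a$ under consideration, and let $\chi\in(0,1]$ be a lower bound for all the numbers $|P_g(\zeta)|$.

We use van der Corput's lemma [Ste93, Ch. VIII, §1.2] in the following form: if a real polynomial $\phi$ of degree $g\ge1$ has $|\phi^{(g)}|\ge\lambda>0$, then $\left|\int_Ie^{\mathrm i\phi}\right|\le5\cdot2^{g-1}\lambda^{-1/g}$ on every bounded interval $I$.

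On each line $t\mapsto z+t\zeta$, the phase $2\pi P/\delta$ satisfies this hypothesis with $\lambda=\chi/\delta$. The projection of the cube onto $\zeta^\perp$ has volume $(2r)^{p-1}\|\zeta\|_1/\|\zeta\|_2$. By Fubini's theorem, for $\delta\le\chi$, the mean of $e^{2\pi\mathrm iP/\delta}$ has modulus at most
$$2^{\Delta+1}p\Delta\,r^{-1}(\delta/\chi)^{1/\Delta}.$$
The nonresonant terms therefore contribute less than $\alpha/2$ in modulus as soon as
$$\delta<\chi\Big(\frac{\alpha r}{2^{\Delta+2}p\Delta}\Big)^{\Delta}.\tag{3.5}$$
This proves the first assertion.

For the second, regard the entries of $A$ and $B$ as variables. The entries of $\mathsf x_t$ are then integer polynomials. Their degrees, and the logarithms of the sums of the absolute values of their coefficients, obey recursions of the form $c_{t+1}\le Cc_t+C$. Hence each $P_g(\zeta)$ is the value at $(A,B)$ of an integer polynomial of degree at most $C^T$ whose coefficients have absolute sum at most $\exp(C^T)$.

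If $\Sigma$ is algebraic, multiplication by a positive integer at most $\exp(C^T)$ turns this value into a nonzero algebraic integer in a fixed number field. All its conjugates have modulus at most $\exp(C^T)$, and their product has modulus at least one. We can therefore take $\chi=\exp(-C^T)$, and the right-hand side of (3.5) is at least $(r/2)^{C^T}$. ∎

Given a trajectory on $\tau_T$, define the *defects* of an array $\omega$ by
$$e_\nu(\omega)=\xi_\nu-Df(x_{\nu^-})\xi_{\nu^-}-Bv_\nu\qquad(|\nu|>s).$$
Let $\mathcal N(\omega)$ be the largest of $\|\xi_o\|$, the $\|v_\nu\|$, and the $\|e_\nu(\omega)\|$. For trajectories in $K$, this is a norm satisfying $\mathcal N(\omega)\le C\|\omega\|$ and $\|\omega\|\le C^T\mathcal N(\omega)$.

The next lemma passes from a simulation relation to a linear estimate. The rescaling is that of [PT10], with Lemma 3.4 replacing the free choice of a pseudo-orbit.

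**Lemma 3.5 (Linearized Tracking).** *Let $K\Subset K'$ be workspaces. For each $T>s$ there is $\delta_T>0$ with the following property. Suppose that $\delta<\delta_T$ and $\epsilon_{K'}(\delta)<G\delta$, where $1\le G\le T$. Then, for every trajectory in $K$ on $\tau_T$ and every $\omega\in W$, there is a variation $\omega'$ that vanishes at depths at most $s$ and satisfies*
$$\|\xi'_\nu-\xi_\nu\|\le8G\,\mathcal N(\omega)\qquad(|\nu|\ge s).$$
*If $\Sigma$ is algebraic, one can take $\delta_T=\exp(-C^T)$.*

*Proof.* By homogeneity, assume $\mathcal N(\omega)=1/4$. Let $L\ge2$ bound $\|Df\|+\|B\|$ on $X$, and put $\eta=1/(16L)$. Let $z^*$ be the parameter of the given trajectory. Take $r=C_1^{-T}$ and $\delta_T=\min\{r,\delta(T,r)\}$. The constant $C_1$ is chosen large enough that the terms $C^T(r+\delta)$ below are smaller than any of the fixed tolerances required.

Lemma 3.4 gives a trajectory array $\bar w=\Gamma(z)$ and a grid array
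$$\hat w=\bar w+\delta(\omega+\varrho),\qquad\|\varrho\|\le\eta .$$
Both are within $C^T(r+\delta)$ of $\Gamma(z^*)$, so $\hat w$ lies in $K'$. If $w''=\bar w+\delta\omega''$ and the state components of $\omega''$ are bounded by $C^T$, Taylor's formula gives
$$\big\|\delta^{-1}\big(x''_\nu-f(x''_{\nu^-})-Bu''_\nu\big)-e_\nu(\omega'')\big\|\le C^T(r+\delta).\tag{3.6}$$
No bound on the input components is needed, because $B$ is constant.

We have $\|e_\nu(\omega+\varrho)\|\le1/4+(1+L)\eta\le3/8$. Thus (3.6) yields
$$\|\hat x_\nu-f(\hat x_{\nu^-})-B\hat u_\nu\|<\delta/2 .$$
Consequently $\hat x_\nu=\hat f(\hat x_{\nu^-},\hat u_\nu)$, so $\hat w$ is a tree of actual runs of the symbolic model on $K'$. Moreover, $\|\bar x_o-\hat x_o\|\le(1/4+\eta)\delta<\delta/2$, so $\Pi(\bar x_o)=\hat x_o$.

Take a relation of precision $G\delta$ as in Definition 2.3. By (R1)–(R3), there is a true trajectory $w''$ on the subtree rooted at $o$ with $x''_o=\bar x_o$ and $\|x''_\nu-\hat x_\nu\|\le G\delta$. The difference $\omega''=(w''-\bar w)/\delta$ satisfies $\xi''_o=0$ and $\|\xi''_\nu-\xi_\nu\|\le G+\eta$. Its state components are thus bounded by $C^T$, and (3.6) bounds its defects by $C^T(r+\delta)$.

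Let $\omega'$ be the variation that vanishes at depths at most $s$ and has inputs $v''_\nu$ at greater depths. Then $\|\xi'_\nu-\xi''_\nu\|\le C^T(r+\delta)\le1/2$, and so $\|\xi'_\nu-\xi_\nu\|\le G+1\le2G$. The bound on $\delta_T$ in the algebraic case follows from Lemma 3.4. ∎

### 3.4. Main Result

We can now answer Problem 2.6. Part (i) below is a standard contraction argument. Part (ii) follows Perron's principle that bounded responses force exponential decay [Per30], using only the perturbations that rounding can produce.

**Theorem 3.6 (Precision Dichotomy).** *Let $K$ be a workspace.*

(i) *If $\Sigma$ is contractible on $K$, then $\epsilon_K(\delta)\le C\delta$ for all sufficiently small $\delta$.*

(ii) *If $\Sigma$ is not contractible on $K$ and has no conservation law, then every workspace $K'$ with $K\Subset K'$ satisfies*
$$\lim_{\delta\to0}\frac{\epsilon_{K'}(\delta)}{\delta}=\infty .$$
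*If $\Sigma$ is also algebraic, there is $c>0$ such that, for all sufficiently small $\delta$,*
$$\epsilon_{K'}(\delta)\ge c\,\delta\log\log(1/\delta).$$

*Proof.* (i) Take the norms of Lemma 3.1(a), and let $\delta\le2\kappa$. Every enabled transition then satisfies $\hat x\to_\kappa\hat x^+$. Put $\xi=x-\hat x$ and $V=V_{\hat x}(\xi)$. Apply $u=\hat u+v$, where $v$ is a minimizer in (2.1). If $V\le r_0$ for a sufficiently small constant $r_0$, Taylor's formula gives
$$V_{\hat x^+}(x^+-\hat x^+)\le\theta V+CV^2+\frac{C_0\delta}2\le\frac{1+\theta}2\,V+\frac{C_0\delta}2.\tag{3.7}$$
For small $\delta$, the relation $V_{\hat x}(x-\hat x)\le C_0\delta/(1-\theta)$ therefore satisfies (R1)–(R3) with $\epsilon=C_0\delta/(1-\theta)$.

(ii) Fix $T>s$ and $\delta<\delta_T$. Suppose that $\epsilon_{K'}(\delta)<G\delta$ with $1\le G\le T$. Take a trajectory and a vector $\xi^0$ from Lemma 3.1(b), of an arbitrary depth $H\ge T$. For $0\le t\le H$, define
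$$J_t=\min\Big\{\max_{|\nu|=t}\|\xi_\nu\|:\ \omega\text{ is a variation with root value }\xi^0\Big\}.$$
The minimum exists, since it is a distance to an affine subspace of a finite-dimensional space. We have $J_H\ge1/2$. Zero inputs give $J_t\le L^t$, with $L$ as in the proof of Lemma 3.5. We claim that
$$J_t\le\frac{C_*G}{T-s}\,\max_{t-T<j<t}J_j\qquad(T\le t\le H),\tag{3.8}$$
where $C_*\ge1$ is independent of $T$, $H$, $G$, and $\delta$.

Let $M$ be the maximum in (3.8). For $s\le k<T$, choose a variation $\omega^k$ that attains $J_{t-T+k}$ and has zero inputs at all greater depths. Fix a node $o$ of depth $t-T+s$. This node, its $s$ nearest ancestors, and its descendants down to depth $t$ form a copy of $\tau_T$. In the next two displays, depths are measured in this copy.

Apply Lemma 3.3 to each $\omega^k$ and add the results. Since $\sum_{l\in\mathbb Z}\beta^{|l|}<\infty$, we obtain $\omega\in W$ with
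$$\|\omega-\omega^\circ\|\le CM,\qquad\text{where }\ \omega^\circ_\nu=\sum_{k=s}^{T-1}\mathbf 1_{\{|\nu|>k\}}\,\omega^k_\nu .$$
The array $\omega^\circ$ vanishes at $o$ and has zero inputs. Its $k$th summand has nonzero defects only at depth $k+1$, where their norms are at most $LM$. Hence $\mathcal N(\omega^\circ)\le LM$ and $\mathcal N(\omega)\le CM$. At the leaves, all the indicators equal one. Lemma 3.5 therefore gives a variation $\omega'$, vanishing at $o$ and its ancestors, such that
$$\Big\|\sum_{k=s}^{T-1}\xi^k_\nu-\xi'_\nu\Big\|\le C_*GM\qquad(|\nu|=T).$$

Different nodes $o$ have disjoint sets of descendants. The variations $\omega'$ thus combine into a single variation on the original tree, down to depth $t$, with root value zero. Then $(T-s)^{-1}\big(\sum_k\omega^k-\omega'\big)$, continued with zero inputs, is a variation with root value $\xi^0$. This proves (3.8).

Now take $T\ge s+2C_*$ and $G=(T-s)/(2C_*)$. By induction, (3.8) gives $J_t\le L^T2^{-\lfloor t/T\rfloor}$. Since $\delta_T$ does not depend on $H$, we may choose $H$ large enough to contradict $J_H\ge1/2$. We conclude that
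$$\epsilon_{K'}(\delta)\ge\frac{T-s}{2C_*}\,\delta\qquad\text{for all }T\ge s+2C_*\text{ and }\delta<\delta_T .$$
This proves the limit. In the algebraic case, $\delta_T=\exp(-C^T)$, so $T$ can be taken of order $\log\log(1/\delta)$. ∎

**Corollary 3.7 (Characterization of Linear Precision).** *Suppose that $\Sigma$ has no conservation law. Let $\Omega$ be a product of open subsets of $\mathbb R^n$ and $\mathbb R^m$. The following are equivalent, each being required for every workspace $K\subset\Omega$:*

(a) *$\Sigma$ is contractible on $K$;*

(b) *$\epsilon_K(\delta)=O(\delta)$;*

(c) *$\liminf_{\delta\to0}\epsilon_K(\delta)/\delta<\infty$.*

*If $\Sigma$ is algebraic, they are also equivalent to*

(d) *$\liminf_{\delta\to0}\epsilon_K(\delta)/\big(\delta\log\log(1/\delta)\big)=0$.*

*Proof.* Theorem 3.6(i) gives (a)⇒(b), and (b)⇒(c)⇒(d) is immediate. Every workspace in $\Omega$ lies in the interior of another one. The converse implications therefore follow from Theorem 3.6(ii). ∎

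**Remark 3.8 (A Local ASF).** Set $\mathcal S(x,\hat x)=V_{\hat x}(x-\hat x)^2$. Squaring (3.7) gives $\mathcal S(x^+,\hat x^+)\le\frac{1+\theta}2\mathcal S(x,\hat x)+C\delta^2$ whenever $\mathcal S(x,\hat x)\le r_0^2$. This is the ASF inequality of [SZL24], restricted to a fixed neighborhood of the diagonal. It uses only the size of the quantization error. Thus, in the setting of Corollary 3.7, linear precision for nearest-point rounding implies linear precision for every quantizer with error $O(\delta)$.

**Remark 3.9 (Role of Conservation Laws).** This hypothesis cannot be dropped. The system $x_1^+=x_1$, $x_2^+=u$ has $\epsilon_K(\delta)\le\delta/2$ on every workspace, but is not contractible on any workspace containing the origin. The hypothesis is used only in Step 3 of Lemma 3.2. It can therefore be replaced by the weaker requirement that $\sigma|_E$ have no eigenvalue of modulus one.

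## 4. Case Study

We now show that the iterated logarithm in Theorem 3.6 is sharp. Consider
$$x_1^+=x_1+2x_2,\qquad x_2^+=x_2^2x_3,\qquad x_3^+=u\tag{4.1}$$
on the workspace $K'=[-\frac14,\frac14]^3\times[-\frac14,\frac14]$.

**Proposition 4.1 (Sharpness).** *System (4.1) has no conservation law and is not contractible on $K=\{0\}\times\{0\}$. There is $c>0$ such that, for all sufficiently small $\delta$,*
$$c\,\delta\log\log(1/\delta)\le\epsilon_{K'}(\delta)\le\Big(\tfrac52\log_2\log_2(1/\delta)+9\Big)\delta .$$

*Proof.* Starting from $(0,1,1)$, the inputs $u_1,u_2,u_3$ lead to $(4+2u_1,\ u_1^2u_2,\ u_3)$. These points form a set with nonempty interior, so Remark 2.2 excludes conservation laws. At the origin, the linearized dynamics preserve $\xi_1+2\xi_2$ for all inputs, which excludes contractibility on $K$. Theorem 3.6(ii) gives the lower bound.

For the upper bound, let $\delta\le1/4$. Start from $\hat x(0)=\Pi(x(0))$, and apply $u=\hat u$ along any run of enabled transitions. Then $|x_3|,|\hat x_3|\le1/2$ and $|x_3-\hat x_3|\le\delta/2$ at all times. Rounding at most doubles the modulus of a number, so $|x_2^+|\le x_2^2$ and $|\hat x_2^+|\le\hat x_2^2$. Hence
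$$|x_2(k)|,\ |\hat x_2(k)|\le2^{-2^k}.$$

Put $a_k=|x_2(k)-\hat x_2(k)|$. On $[-\frac12,\frac12]^2$, the partial derivatives of $x_2^2x_3$ are bounded by $1/2$ and $1/4$. Thus $a_{k+1}\le a_k/2+\delta/8+\delta/2$, and
$$a_k\le\min\big\{\tfrac54\delta,\ 2\cdot2^{-2^k}\big\}.$$
Splitting the sum at $k_0=\lceil\log_2\log_2(1/\delta)\rceil$ gives $\sum_ka_k\le(\frac54k_0+3)\delta$.

The first state equation maps grid points to multiples of $\delta$, so it incurs no rounding error. Therefore $|x_1-\hat x_1|\le\delta/2+2\sum_ka_k$, which is at most the claimed bound. The set of all pairs $(x(k),\hat x(k))$ obtained in this way satisfies (R1)–(R3). ∎

**Remark 4.2 (Dependence on the Grid).** No argument that uses only the size of the quantization error can show that the precision of (4.1) tends to zero. To see this, shift the state and input grids by $\delta/2$ in every coordinate. Start the system and the model at $(\delta/2,\delta/2,\delta/2)$, and keep $\hat u=\delta/2$. Then $\hat x_2$ and $\hat x_3$ remain equal to $\delta/2$, while $\hat x_1$ grows by $\delta$ per step until it is at least $1/4-\delta$.

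A true trajectory that stays within $1/8$ of this run has $|x_3|\le1/2$. Its $|x_2|$ then at least halves at each step, so $|x_1|\le5\delta/2$, which is a contradiction for small $\delta$. Shifting the grids by half a cell thus changes the precision from order $\delta\log\log(1/\delta)$ to at least $1/8$.

## 5. Conclusion

For polynomial systems without conservation laws, nearest-point models on grids through the origin have linear precision on all workspaces in an open region exactly when the system is contractible on all of them. For algebraic coefficients, failure of contractibility costs at least a factor of order $\log\log(1/\delta)$ on every neighborhood of the workspace, and this factor is attained. We have not determined whether the same rate holds for all transcendental coefficients. The converse for shifted grids or much coarser input grids, and the classification of systems with conservation laws, also remain open.

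## References

[BJ32] H. Bohr and B. Jessen. One more proof of Kronecker's theorem. *J. London Math. Soc.* 7, 1932.

[CSG+25] R. Coppola, Y. Schnitzer, M. Giacobbe, A. Abate, and M. Mazo Jr. Existence and synthesis of multi-resolution approximate bisimulations for continuous-state dynamical systems. arXiv:2509.17739, 2025.

[DG25] G. Delimpaltadakis and G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.

[DV98] P. Diamond and I. Vladimirov. Asymptotic independence and uniform distribution of quantization errors for spatially discretized dynamical systems. *Int. J. Bifurcation Chaos* 8(7), 1998.

[For75] G. D. Forney Jr. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13(3), 1975.

[FS14] F. Forni and R. Sepulchre. A differential Lyapunov framework for contraction analysis. *IEEE Trans. Automat. Control* 59(3), 2014.

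[Gui16] P.-A. Guihéneuf. Spatial discretizations of generic dynamical systems. arXiv:1603.06480, 2016.

[MS17] I. R. Manchester and J.-J. E. Slotine. Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design. *IEEE Trans. Automat. Control* 62(6), 2017.

[Per30] O. Perron. Die Stabilitätsfrage bei Differentialgleichungen. *Math. Z.* 32, 1930.

[PGT08] G. Pola, A. Girard, and P. Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. *Automatica* 44(10), 2008.

[PT09] G. Pola and P. Tabuada. Symbolic models for nonlinear control systems: alternating approximate bisimulations. *SIAM J. Control Optim.* 48(2), 2009.

[PT10] S. Yu. Pilyugin and S. Tikhomirov. Lipschitz shadowing implies structural stability. *Nonlinearity* 23, 2010.

[RS60] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.

[Ste93] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

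[SZL24] B. Samari, M. Zaker, and A. Lavaei. Abstraction-based control of unknown continuous-space models with just two trajectories. arXiv:2412.03892, 2024.

[Tab08] P. Tabuada. An approximate simulation approach to symbolic control. *IEEE Trans. Automat. Control* 53(6), 2008.

[Vla96] I. G. Vladimirov. Quantized linear systems on integer lattices: a frequency-based approach. CADSEM Reports 96-032 and 96-033, 1996; arXiv:1501.04237.

[Wil91] J. C. Willems. Paradigms and puzzles in the theory of dynamical systems. *IEEE Trans. Automat. Control* 36(3), 1991.
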